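# Optimal Time-Correlated Noise for Iterative Algorithms under Maximal Leakage

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing bounds on the maximal leakage of noisy, iterative algorithms assume independent noise at different steps. The preferred noise then depends on the norm in which the updates are bounded. We determine what an arbitrary joint law of the noise can achieve. Suppose that the $T$ updates lie in a convex body $K\subset\mathbb R^d$, and that the accumulated noise has mean square at most $\sigma^2$ per coordinate. We show that the least worst-case leakage of the trajectory is
$$(1+o(1))\,\frac{\omega(K)}{\pi}\,\frac{T}{\sigma}\,\log\min\{T,\sigma\},$$
where $\omega(K)$ is a minimal Gaussian width. Gaussian noise attains this value for every $K$, so the advantages of uniform and Laplace noise disappear. In the Langevin scaling, the leakage falls from order $\sqrt T$ to order $\log T$. For $L_p$-bounded updates we also determine the optimum up to universal constants, for all $p\geq1$, $d$ and $T$.

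## 1 Introduction

An algorithm whose output reveals little about its training set cannot overfit much (Russo and Zou, 2016; Xu and Raginsky, 2017). Maximal leakage turns this principle into a tail bound. If $W$ is computed from a set $S$ of $n$ i.i.d. samples and the loss takes values in $[0,1]$, then (Esposito et al., 2021)
$$\Pr(|\text{gen-err}|\ge\varepsilon)\le 2\exp\big(\mathcal L(S\to W)-2n\varepsilon^2\big).\tag{1}$$

Issa, Esposito and Gastpar (2023) bounded the leakage of algorithms that add noise to bounded updates, such as Stochastic Gradient Langevin Dynamics. They proposed choosing the noise to minimize the bound, and found that the geometry of the updates matters. For $L_\infty$-bounded updates, uniform noise is best among symmetric unimodal noises with i.i.d. coordinates. For $L_1$-bounded updates, Laplace noise gives a bound that does not grow with the dimension.

Their analysis adds up one term per step, which requires fresh noise at every step. The optimizer, however, is perturbed only by the running sum of the noise, and later noise can cancel earlier noise. We therefore ask:

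> Among all joint laws of the noise sequence that perturb the iterates by a given amount, which one leaks least?

Our contributions are the following.

- We find the optimal leakage, with its leading constant, for every convex body of updates (Theorem 5). The lower bound covers every joint density, and Gaussian noise matches it. With step size $1/T$ and a fixed noise budget, the optimum has order $\log T$, while independent noise leaks at least order $\sqrt T$. The upper bound can be used directly in (1).
- For $L_p$-bounded updates, we find the optimum up to universal constants (Theorem 9). In particular, a dimension-free guarantee for $p=1$ costs a factor $\log^{3/2}T$ in place of $\log T$.

We work with a constant step size and with the leakage of the whole trajectory, which is also the quantity that Issa et al. (2023) control. Our lower bounds concern this quantity. They are not lower bounds on the generalization error.

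### 1.1 Related Work

The model is due to Pensia et al. (2018), who studied mutual information. Pääkkönen (2026) shows that uniform noise minimizes the leakage of one scalar release under an absolute-moment budget. For Gaussian noise, the integral defining the leakage is the Wills functional (McMullen, 1991; Vitale, 1996), which Mourtada (2023) studies as a minimax coding regret. We know of no earlier work that optimizes maximal leakage over noise correlated across iterations.

Correlated noise is well established in differential privacy, both for continual counting (Dwork et al., 2010; Chan et al., 2011) and for learning (Kairouz et al., 2021; Denisov et al., 2022). Our noise constructions come from that literature. The Gaussian one is a singular-value factorization (Li and Miklau, 2013), modified at low frequencies. The Laplace one is the wavelet mechanism of Xiao et al. (2011).

For continual counting, Henzinger et al. (2023) proved that the optimal mean squared error has order $\log^2T$ under approximate privacy, and found the leading constant within Gaussian matrix mechanisms. Bairaktari et al. (2026) settled the maximum error, and Harrison and Leeman (2026) showed that the mean squared error has order $\log^3T$ under pure privacy. These lower bounds use the indistinguishability of neighboring inputs, which a bound on leakage does not provide. Lemma 10 below is close in spirit to the tree decoder and the exponential tree score of the last two papers.

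Our lower bounds compare volumes through the divergence of a vector field, as in calibration proofs of isoperimetric inequalities. The sharp constant comes from hierarchical exchangeability, a notion studied by Austin and Panchenko (2014).

## 2 Preliminaries, Setup, and General Bounds

### 2.1 Preliminaries

If $Y$ has conditional density $p(y\mid s)$ given $S=s$, the maximal leakage is (Issa et al., 2020)
$$\mathcal L(S\to Y)=\log\int\operatorname*{ess\,sup}_{s}\,p(y\mid s)\,dy.\tag{2}$$
It does not increase when $Y$ is processed further.

We use McMullen's inequality in the form given by Vitale (1996): every bounded centered Gaussian process $(\Gamma_u)$ satisfies
$$\log\mathbb E\exp\sup_u\Big(\Gamma_u-\tfrac12\mathbb E\Gamma_u^2\Big)\le\mathbb E\sup_u\Gamma_u.\tag{3}$$

### 2.2 Problem Setup

Starting from a fixed $W_0\in\mathbb R^d$, the algorithm performs the updates
$$W_t=W_{t-1}-\eta F(W_{t-1},Z_t)+\xi_t,\qquad t=1,\dots,T,\tag{4}$$
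where $Z_t\subseteq S$ is the batch used at step $t$. Write $W^T=(W_1,\dots,W_T)$, and define $Z^T$ similarly.

- **Assumption 1 (Noise).** The vector $\xi=(\xi_1,\dots,\xi_T)$ has a density $f$ on $\mathbb R^{dT}$ and is independent of $(S,Z^T)$.
- **Assumption 2 (Boundedness).** For all $w,z$, we have $-\eta F(w,z)\in K$. The set $K$ is compact and convex, with $0$ in its interior.

Let $X_t=\xi_1+\dots+\xi_t$, with $X_0=0$. Denote by $\mathcal F_\sigma$ the set of densities that satisfy the budget
$$\frac1{dT}\sum_{t=1}^T\mathbb E\|X_t\|^2\le\sigma^2.\tag{5}$$
This is the usual cost of correlated noise in private learning. To see its role, let $F$ be a subgradient of a convex $L$-Lipschitz loss. The sequence $W_t-X_t$ moves by the gradient steps alone. Hence the standard bound on the expected average regret of gradient descent holds for (4), with one extra term $L\sigma\sqrt d$.

We study
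$$\mathcal L^\star(K,T,\sigma)=\inf_{f\in\mathcal F_\sigma}\ \sup\ \mathcal L(S\to W^T).$$
The supremum is over all sample sizes, data distributions, sampling rules and functions $F$ that satisfy the assumptions.

### 2.3 Notation

Logarithms are natural, and $\|\cdot\|$ is the Euclidean norm. The ball of radius $r$ in $L_p$-norm is $\mathcal B_p(0,r)$, and $q$ is the exponent with $1/p+1/q=1$. The support function of $K$ is $h_K(z)=\max_{u\in K}\langle u,z\rangle$. The letter $G$ denotes a standard Gaussian vector in $\mathbb R^d$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide universal constants.

The prefix-sum operator is $(Ax)_t=x_1+\dots+x_t$. Finally, set
$$\Lambda(f)=\sup_{U\subset K^T\text{ finite}}\ \log\int\max_{u\in U}f(y-u)\,dy.\tag{6}$$
If $f$ is continuous, monotone convergence gives $\Lambda(f)=\log\int\sup_{u\in K^T}f(y-u)\,dy$.

### 2.4 General Bounds

**Proposition 1.** *The worst-case value of $\mathcal L(S\to W^T)$ under noise $f$ is at least $\Lambda(f)$. It equals $\Lambda(f)$ if $f$ is continuous.*

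**Proof.** The trajectory is in bijection with its increments $Y_t=W_t-W_{t-1}$. Given $(S,Z^T)$, we have $\xi=Y-u(Y)$, where $u_t(Y)\in K$ depends only on $Y_1,\dots,Y_{t-1}$. This triangular map preserves Lebesgue measure. So $Y$ has conditional density $f(y-u(y))\le\sup_{u\in K^T}f(y-u)$. Averaging over $Z^T$ and using (2) gives the upper bound.

For the lower bound, take $T$ samples uniform on a finite set $K_0\subset K$. Make one pass over them with $F(w,z)=-z/\eta$. The leakage is then the logarithm of the integral in (6) with $U=K_0^T$. Every finite $U$ lies in such a product. ∎

The next bound is proved in Appendix A.

**Proposition 2.** *Let $1\le N\le T$ and $\ell=3+\frac1\pi\log N$. Let $\Sigma\succ0$ satisfy $\operatorname{tr}\Sigma\le d$, and put $R=\max_{u\in K}\|\Sigma^{-1/2}u\|$. There is a Gaussian density $f\in\mathcal F_\sigma$ with*
$$\Lambda(f)\le\frac{T\ell}{\sigma}\,\mathbb Eh_K(\Sigma^{-1/2}G)+\mathbf 1\{N<T\}\,\frac{dT}{2N}\left(3+\log\Big(1+\frac{4\ell N^2R^2}{d\sigma^2}\Big)\right).\tag{7}$$

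All our lower bounds come from the following principle: if admissible updates can expand volume wherever the noise is likely to be, then the leakage is large.

**Proposition 3.** *Let $v:\mathbb R^{dT}\to K^T$ be continuously differentiable. Suppose that $\operatorname{div}v\ge\alpha-\alpha'Q^2$ everywhere, where $Q$ is a seminorm and $\alpha'>0$. Then every density $f$ satisfies*
$$\Lambda(f)\ge\alpha-\alpha'\Big(\sqrt{\mathbb EQ(\xi)^2}+\max_{K^T}Q\Big)^2.\tag{8}$$

**Proof.** Since $v$ is bounded, its flow $(\Phi_s)$ consists of diffeomorphisms of $\mathbb R^{dT}$. By convexity, $\Phi_s(x)-x\in K^T$ for $0\le s\le1$. If $f$ is continuous, then
$$e^{\Lambda(f)}\ge\int f(\Phi_1^{-1}(y))\,dy=\mathbb E\det\nabla\Phi_1(\xi).$$
For general $f$, convolve with a Gaussian of vanishing variance. This does not increase (6), so Fatou's lemma gives the same bound on $e^{\Lambda(f)}$. By Liouville's formula,
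$$\log\det\nabla\Phi_1(x)=\int_0^1\operatorname{div}v(\Phi_s(x))\,ds\ge\alpha-\alpha'\Big(Q(x)+\max_{K^T}Q\Big)^2.$$
The inequalities of Jensen and Minkowski now give (8). ∎

A first application shows what independence costs.

**Corollary 4.** *Suppose $[-\rho,\rho]^d\subseteq K$ and $f\in\mathcal F_\sigma$. Then $\Lambda(f)\ge\frac{3dT\rho}{8(2\sigma+\rho)}$. If moreover $\xi_1,\dots,\xi_T$ are uncorrelated, then*
$$\Lambda(f)\ge\frac{dT}{16}\min\Big\{1,\frac{\rho\sqrt T}{\sigma}\Big\}.$$

**Proof.** We may shrink $K$ to the cube. Let $Q(x)^2=\frac1{dT_0}\sum_{t\le T_0}\|x_t\|^2$, and suppose $\mathbb EQ(\xi)^2\le s^2$. Take $v_{ti}(x)=\rho\tanh(\beta x_{ti})$ for $t\le T_0$, and $v_t=0$ otherwise. Then $\operatorname{div}v\ge dT_0\rho\beta(1-\beta^2Q^2)$. With $\beta=1/(2s+2\rho)$, Proposition 3 gives $\Lambda(f)\ge\frac{3dT_0\rho}{8(s+\rho)}$.

Since $\xi_t=X_t-X_{t-1}$, we can always take $T_0=T$ and $s=2\sigma$. In the uncorrelated case, center the noise, which preserves $\Lambda$ and (5). The budget becomes $\sum_t(T-t+1)\mathbb E\|\xi_t\|^2\le dT\sigma^2$. We can then take $T_0=\lceil T/2\rceil$ and $s=2\sigma/\sqrt T$. ∎

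## 3 Boundedness in a Convex Body

Define
$$\omega(K)=\inf\big\{\mathbb Eh_K(\Sigma^{-1/2}G):\ \Sigma\succ0,\ \operatorname{tr}\Sigma\le d\big\}.\tag{9}$$

**Theorem 5.** *Fix $d$ and $K$. As $N=\min\{T,\sigma\}\to\infty$,*
$$\mathcal L^\star(K,T,\sigma)=(1+o(1))\,\frac{\omega(K)}{\pi}\,\frac T\sigma\,\log N.\tag{10}$$
*This value is attained by Gaussian noise.*

For norm balls, $\omega(\mathcal B_p(0,r))=r\,\mathbb E\|G\|_q$. Indeed, $M\mapsto\mathbb E\|MG\|_q$ is convex and invariant under conjugation by signed permutations. Averaging over them replaces $\Sigma^{-1/2}$ by $\frac1d\operatorname{tr}(\Sigma^{-1/2})I$, and this scalar is at least $1$. Since every $K$ contains a ball, $\omega(K)>0$.

With independent noise and small steps, uniform noise improves on Gaussian noise by a factor $\sqrt{6/\pi}$ for the cube. Laplace noise improves on it by a factor of order $\sqrt{\log d}$ for the $L_1$-ball. Theorem 5 shows that, in any fixed dimension, neither gain survives optimization of the joint law.

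The problem is unchanged when $K$ and $\sigma$ are scaled together, so large $\sigma$ means small steps. For example, let $\|F\|_p\le L$ and $\eta=1/T$, and keep the budget $\sigma$ fixed. Then
$$\mathcal L^\star=(1+o(1))\,\frac{L\,\mathbb E\|G\|_q}{\pi\sigma}\,\log T.$$
In this regime the bounds of Issa et al. (2023) have order $\sqrt T$. By Corollary 4, no independent noise has a smaller order, even if its law varies with time.

### 3.1 Proof of Theorem 5

The upper bound follows from Proposition 2, with $\Sigma$ fixed and nearly optimal in (9). The second term of (7) is present only when $N=\sigma$, and it is then $O(\frac T\sigma\log\log N)$.

For the lower bound, we observe one update through $m$ filters at widely separated time scales. We also observe each filter at randomly shifted times, where that update has little effect. Given these extra observations, the $m$ filtered noise values are independent, whatever the law of the noise. The central limit theorem then forces the Gaussian constant.

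Let $\mathbb T=\bigcup_{j=1}^m\mathbb N^j$ be the tree in which the parent of a sequence is obtained by deleting its last entry. Write $|a|$ for the depth of $a\in\mathbb T$. The vertices $e_j=(1,\dots,1)\in\mathbb N^j$ form the *spine*. A random array $(Y_a)_{a\in\mathbb T}$ of vectors in $\mathbb R^d$ is *hierarchically exchangeable* if its law is invariant under all bijections of $\mathbb T$ that preserve depth and the parent relation.

A *test function* is a map $\phi:(\mathbb R^d)^{\mathbb T}\to K$ that depends on finitely many entries and has bounded continuous first derivatives. Put
$$\mathsf D\phi=\frac1{\sqrt m}\sum_{j=1}^m\operatorname{div}_{e_j}\phi,\qquad \mathcal E(y)=\frac1{md}\sum_{j=1}^m\|y_{e_j}\|^2,$$
where $\operatorname{div}_a$ is the divergence in the entry $y_a$. We abbreviate $\omega=\omega(K)$.

**Lemma 6.** *For every $\varepsilon>0$, there are a depth $m$ and a test function $\phi$ such that every hierarchically exchangeable array satisfies*
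$$\mathbb E\,\mathsf D\phi(Y)\ge\omega\big(\tfrac32-\varepsilon\big)-\omega\big(\tfrac12+\varepsilon\big)\,\mathbb E\,\mathcal E(Y).\tag{11}$$

The proof is in Appendix B. We next define the filters. For an integer $b\ge2$, let $b_j=b^{m-j}$ for $0\le j\le m$. For $1\le j\le m$ and $x\in(\mathbb R^d)^T$, set
$$\kappa_j(s)=\sum_{b_j<k\le b_{j-1}}\frac{(k-|s|)_+}{k^2},\qquad y_j(t;x)=\sum_{s=1}^T\kappa_j(s-t)\,x_s.$$

**Lemma 7.** *We have $\sum_{s\in\mathbb Z}\kappa_j(s)=b_{j-1}-b_j$, and $|\kappa_j(s)-\log b|\le3$ whenever $|s|\le2b_j$. Moreover,*
$$\sum_{j=1}^m\sum_{t=b_0}^{T-b_0}\|y_j(t;x)\|^2\le\min\big\{\pi^2\|Ax\|^2,\ b_0^2\|x\|^2\big\}.\tag{12}$$

The proof is in Appendix C.

Fix $\varepsilon$, and take $m$ and $\phi$ from Lemma 6. Let $b=\lfloor(N/\log N)^{1/m}\rfloor$ and $T'=T-3b_0$. Then $b_0=o(N)$, $\log b_0\sim\log N$ and $T'\sim T$. We take $N$ large enough that $b\ge2$ and $T'\ge b_0$.

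*The vector field.* Attach independent random integers $\tau_a$ to the vertices of $\mathbb T$:

- at depth $1$, $\tau_a$ is uniform on $\{b_0+1,\dots,T-2b_0\}$;
- at depth $j\ge2$, $\tau_a$ is uniform on $\{0,\dots,b_{j-1}-1\}$.

Let $t_a$ be the sum of these integers over $a$ and its ancestors, and let $t_*=t_{e_m}$. Each $t_a$ lies in $[b_0,T-b_0]$ and takes each value with probability at most $1/T'$.

For each fixed $x$, the array
$$Y_a(x)=\frac{\sqrt m}{\pi\sigma}\,y_{|a|}(t_a;x)$$
is hierarchically exchangeable. Define
$$v_t(x)=T'\,\mathbb E_\tau\big[\mathbf 1\{t_*=t\}\,\phi(Y(x))\big].$$
This is a finite combination of points of $K$ with nonnegative weights of total at most $1$. Hence $v_t(x)\in K$, and $v$ is continuously differentiable.

*Its divergence.* The chain rule gives
$$\operatorname{div}v(x)=\frac{T'\sqrt m}{\pi\sigma}\,\mathbb E_\tau\sum_a\kappa_{|a|}(t_*-t_a)\,\operatorname{div}_a\phi(Y(x)).\tag{13}$$
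On the spine, $|t_*-t_{e_j}|\le2b_j$, so the coefficient $\kappa_j(t_*-t_{e_j})$ is within $3$ of $\log b$.

Now let $a$ be off the spine, at depth $j$. Then $\tau_a$ is independent of $t_*-t_a+\tau_a$, and it takes each value with probability at most $1/b_{j-1}$. Lemma 7 gives $\mathbb E_\tau\kappa_j(t_*-t_a)\le1$.

The sum in (13) has a fixed finite number of terms, and $\phi$ has bounded derivatives. Since $m\log b=\log b_0$, we obtain, uniformly in $x$,
$$\operatorname{div}v(x)=\frac{T'\log b_0}{\pi\sigma}\Big(\mathbb E_\tau\mathsf D\phi(Y(x))+o(1)\Big).$$
Define the seminorm $Q$ by
$$Q(x)^2=\frac1{\pi^2\sigma^2dT'}\sum_{j=1}^m\sum_{t=b_0}^{T-b_0}\|y_j(t;x)\|^2.$$
Then $\mathbb E_\tau\mathcal E(Y(x))\le Q(x)^2$, and Lemma 6 yields
$$\operatorname{div}v(x)\ge\frac{\omega T'\log b_0}{\pi\sigma}\Big(\tfrac32-\varepsilon-o(1)-\big(\tfrac12+\varepsilon\big)Q(x)^2\Big).$$

*Conclusion.* Let $f\in\mathcal F_\sigma$. The first bound in (12) gives $\mathbb EQ(\xi)^2\le T/T'=1+o(1)$. The second gives $\max_{K^T}Q=O(b_0/\sigma)=o(1)$. By Proposition 3,
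$$\Lambda(f)\ge(1-2\varepsilon-o(1))\,\frac{\omega T\log N}{\pi\sigma},$$
uniformly over $f\in\mathcal F_\sigma$. Since $\varepsilon$ is arbitrary, Proposition 1 completes the proof. ∎

The proof gives no rate for the $o(1)$ term, because Lemma 6 uses compactness. For $K=[-1,1]^d$, this term is uniform in $d$: apply the one-dimensional field to each coordinate, and use $\Sigma=I$ and $R^2=d$ in (7).

### 3.2 Weight decay and delayed updates

Weight decay adds a third time scale. The next result is proved in Appendix D.

**Corollary 8.** *Let $0<\gamma\le1$. Replace (4) by $W_t=\gamma W_{t-1}-\eta F(W_{t-1},Z_t)+\xi_t$, and impose (5) on $X_t=\gamma X_{t-1}+\xi_t$. Then (10) holds as $N=\min\{T,\sigma,(1-\gamma)^{-1}\}\to\infty$.*

**Remark.** An algorithm outside the model (4) can avoid the logarithm. Let $R$ be the Euclidean radius of $K$, suppose $\sigma\ge2R$, and put $k=\lfloor\sigma/(2R)\rfloor$. Hold the iterate fixed for $k$ steps, and then apply the $k$ accumulated updates at once.

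Choose the noise by Proposition 2, with $\lfloor T/k\rfloor$ steps, update set $kK$, budget $\sigma/2$, $N=1$ and $\Sigma=I$. (If $k>T$, nothing is released.) The iterates stay within root mean square distance $\sigma$ per coordinate of $W_0$ plus the sum of all updates so far. The leakage is $O_K(T/\sigma)$. Thus even the best data-independent additive noise loses an unbounded factor against delayed updates.

## 4 Boundedness in $L_p$-Norm

Theorem 5 keeps the dimension fixed. For norm balls we can let all the parameters vary. Here $r=\eta L$ when $\|F\|_p\le L$.

**Theorem 9.** *Let $1\le p\le\infty$, $d,T\ge1$ and $\sigma\ge r$. Put*
$$N=\min\{T,\ \sigma d^{1/p}/r\},\qquad\Theta=\min\{q,\ \log2d,\ \log2T\}.$$
*Then*
$$\mathcal L^\star(\mathcal B_p(0,r),T,\sigma)\asymp\frac{Trd^{1/q}}{\sigma}\,\sqrt\Theta\,\log2N.\tag{14}$$

The proof shows that Gaussian noise has the optimal order when $\min\{q,\log2d\}\lesssim\log2T$, and that correlated Laplace noise does otherwise. For $p=1$, the best dimension-free guarantee is
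$$\sup_d\ \mathcal L^\star(\mathcal B_1(0,r),T,\sigma)\asymp\frac{Tr}{\sigma}\log^{3/2}2T.$$

We record two facts for the proof. The Euclidean radius of the ball is $R=rd^{(1/2-1/p)_+}$, so
$$NR^2\le\sigma r\,d^{\max\{1/p,1/q\}}\le d\sigma^2.\tag{15}$$
Also, $\Theta\le3\log2N$. For $p\ge2$ this holds because $q\le2$. For $p<2$ it holds because $N\ge\sqrt{\min\{T,d\}}$.

### 4.1 Upper bound

Apply Proposition 2 with $\Sigma=I$, and use the standard estimate $\mathbb E\|G\|_q\lesssim d^{1/q}\sqrt{\min\{q,\log2d\}}$. If $N<T$, then $d/N=rd^{1/q}/\sigma$. By (15), the second term of (7) is therefore $\lesssim Trd^{1/q}\sigma^{-1}\log2N$.

This proves the upper bound with $\min\{q,\log2d\}$ in place of $\Theta$, which suffices if $q\le2$ or $d\le T$. In the remaining case $N\ge\sqrt T$. It is then enough to find a second noise with leakage $\lesssim Trd^{1/q}\sigma^{-1}\log^{3/2}2T$.

Let $h=\lceil\log_2T\rceil$. Let $H$ be the unnormalized Haar matrix of order $2^h$. One row is all ones. Each other row is $+1$ and $-1$ on the two halves of a dyadic interval, and zero elsewhere. Let $\zeta$ have i.i.d. centered Laplace entries of variance $\sigma^2/(h+1)$. For each of the $d$ coordinates, use the first $T$ entries of an independent copy of $H^{-1}\zeta$.

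Each prefix sum of $H^{-1}\zeta$ involves at most $h+1$ entries of $\zeta$, with coefficients in $[-1,1]$. So (5) holds. Each column of $H$ has $L_1$-norm $h+1$, so the log-density is Lipschitz in $L_1$-norm with constant $\sqrt2(h+1)^{3/2}/\sigma$. This property passes to marginals. Since $\|u\|_1\le Trd^{1/q}$ on $K^T$,
$$\Lambda(f)\le\sqrt2\,(h+1)^{3/2}\,Trd^{1/q}/\sigma.$$

### 4.2 Lower bound

We construct a field that directs each update toward coordinates with a large multiscale score.

For a dyadic interval $J\subseteq\{1,\dots,T\}$ with $|J|\ge2$, let $g_J(x)$ be the mean of $Ax$ on the right half of $J$ minus its mean on the left half. Then
$$g_J(x)=\sum_{s\in J}\Delta_J(s)x_s,\qquad\Delta_J(s)=1-\frac{2|s-t_J|}{|J|},$$
where $t_J$ is the first point of the right half. The function $\Delta_J$ takes values in $[0,1]$ and has mean $1/2$ on $J$.

Let $m\ge1$, and let $T'\le T$ be a positive multiple of $2^{m+1}$. For $t\le T'$ and $1\le j\le m$, let $J_j(t)$ be the dyadic interval of length $2^j$ containing $t$, and let $J_j'(t)$ be its sibling. Put
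$$z_j(t)=g_{J_j(t)}(x)-g_{J'_j(t)}(x).$$
Bessel's inequality for the Haar system gives
$$\sum_{t\le T'}\sum_{j=1}^m\|z_j(t)\|^2\le4\sum_J|J|\,\|g_J(x)\|^2\le16\|Ax\|^2.\tag{16}$$

**Lemma 10.** *Fix $\beta>0$ and a block of $k\ge2$ coordinates. For $t\le T'$ and $i$ in the block, define*
$$U_{ti}=\beta\sum_{j=1}^mz_{ji}(t),\qquad V_{ti}=\beta^2\sum_{j=1}^mz_{ji}(t)^2,\qquad P_{ti}=\frac{e^{U_{ti}-2V_{ti}}}{\sum_{i'}e^{U_{ti'}-2V_{ti'}}},$$
*where $i'$ ranges over the block. Let $\bar V$ be the average of $V_{ti}$ over $t$ and $i$. Then, at every $x$,*
$$\sum_{t,i}\frac{\partial P_{ti}}{\partial x_{ti}}\ge T'\beta m\left(\frac1{16}-\frac{134\,\bar V}{\min\{m,\log k\}}\right).\tag{17}$$

The proof is in Appendix E. We now deduce the lower bound in (14).

If $N<16$, then $\sqrt\Theta\log2N$ is bounded, and Corollary 4 with $\rho=rd^{-1/p}$ suffices. The case $d=1$ follows from the case $d=2$, $p=\infty$, because two independent copies of a noise have at most twice its $\Lambda$. So assume $N\ge16$ and $d\ge2$.

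Let $m$ be the largest integer with $4^{m+1}\le N$. Let $T'$ be the largest multiple of $2^{m+1}$ not exceeding $T$. Put
$$k=\min\{d,\lfloor e^q\rfloor\},\qquad M=\lfloor d/k\rfloor,\qquad\mu=\min\{m,\log k\}.$$
These choices give
$$T'\ge T/2,\quad Mk\ge d/2,\quad M^{1/q}\gtrsim d^{1/q},\quad m\asymp\log2N,\quad\mu\gtrsim\Theta.$$

Split the first $Mk$ coordinates into $M$ blocks. On each block set $v_{ti}=rM^{-1/p}P_{ti}$ for $t\le T'$, and set all other entries of $v$ to zero. The weights $P_{ti}$ sum to one on each block, so $\|v_t\|_p\le r$. Lemma 10 gives
$$\operatorname{div}v\ge rM^{1/q}T'\beta m\Big(\frac1{16}-\frac{134\beta^2Q^2}{\mu}\Big),\qquad Q(x)^2=\frac1{T'Mk}\sum_{t\le T'}\sum_{j=1}^m\|z_j(t)\|^2.$$

By (16), $\mathbb EQ(\xi)^2\le64\sigma^2$. For $x\in K^T$ we have $\|z_j(t)\|\le2^jR$, so (15) gives $Q(x)^2\le4^{m+1}R^2/d\le\sigma^2$. Take $\beta=\sqrt\mu/(600\sigma)$. Since $134\cdot81/600^2<1/32$, Proposition 3 yields
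$$\Lambda(f)\ge\frac{rM^{1/q}T'\beta m}{32}\gtrsim\frac{Trd^{1/q}}\sigma\sqrt\Theta\,\log2N.$$
This completes the proof of Theorem 9. ∎

## Appendix A. Proof of Proposition 2

The singular values of the $T\times T$ prefix-sum matrix are (see, e.g., Henzinger et al., 2023)
$$s_i=\Big(2\sin\frac{(2i-1)\pi}{4T+2}\Big)^{-1},\qquad i=1,\dots,T.$$
Let $w_1,\dots,w_T$ be its orthonormal right singular vectors. On $(0,\pi/2]$ we have $1/\sin x\le\min\{\pi/(2x),\,1+1/x\}$. Hence $s_i\le2T/i$ and $s_i\le\frac{2T+1}{\pi(2i-1)}+\frac12$.

Put $k=\lceil T/N\rceil-1$, so that $k<T/N\le k+1$. Then
$$\sum_{i>k}s_i\le\frac{2T+1}{\pi}\Big(1+\frac12\log2N\Big)+\frac T2\le T(\ell-1).$$
With independent copies $G_i$ of $G$, define
$$\xi_t=\sum_{i=1}^T\sqrt{\lambda_i}\,w_i(t)\,\Sigma^{1/2}G_i,\qquad\lambda_i=\begin{cases}\sigma^2N/(\ell s_i^2),&i\le k,\\ \sigma^2/(\ell s_i),&i>k.\end{cases}$$
The budget holds because
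$$\mathbb E\|A\xi\|^2\le d\sum_i\lambda_is_i^2\le\frac{d\sigma^2}{\ell}\big(kN+T(\ell-1)\big)\le dT\sigma^2.$$

In the coordinates $\hat y_i=\Sigma^{-1/2}\sum_tw_i(t)y_t$, the noise has independent components $\mathcal N(0,\lambda_iI)$. We take the supremum over $u\in K^T$ separately for the modes $i>k$ and $i\le k$. This bounds $\Lambda(f)$ by a sum of two terms.

*Modes $i>k$.* Their term is the left side of (3), with
$$\Gamma_u=\sum_t\Big\langle u_t,\ \Sigma^{-1/2}\sum_{i>k}\lambda_i^{-1/2}w_i(t)G_i\Big\rangle.$$
Write $g=\mathbb Eh_K(\Sigma^{-1/2}G)$. By (3) and Cauchy–Schwarz, this term is at most
$$g\sum_t\Big(\sum_{i>k}\frac{w_i(t)^2}{\lambda_i}\Big)^{1/2}\le g\Big(T\sum_{i>k}\frac1{\lambda_i}\Big)^{1/2}\le\frac{gT\ell}{\sigma}.\tag{18}$$

*Modes $i\le k$.* There are none if $N=T$. Otherwise, we use $\sum_i\|\hat u_i\|^2\le TR^2$ and the inequality
$$\frac{\|y-u\|^2}{\lambda}\ge\frac{\|y\|^2}{\lambda+\nu}-\frac{\|u\|^2}{\nu},\qquad\nu>0.$$
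After integration, their term is at most
$$\frac{TR^2}{2\nu}+\frac d2\sum_{i\le k}\log\Big(1+\frac\nu{\lambda_i}\Big).$$
Take $\nu=NR^2/d$, and write $x=T/N$ and $\beta=4\ell N^2R^2/(d\sigma^2)$. For $i\le k$ we have $1+\nu/\lambda_i\le(1+\beta)(x/i)^2$. Also, $\sum_{i\le k}\log(x/i)=\log(x^k/k!)\le x$. The term is therefore at most $\frac{dx}2(3+\log(1+\beta))$, which proves (7). ∎

## Appendix B. Proof of Lemma 6

We first treat independent spine entries, then one exchangeable law, and finally all such laws at once.

**Step 1: independent entries.** Put $\delta^2=\varepsilon$. Let $u_K(z)$ be a measurable choice of a maximizer of $\langle u,z\rangle$ over $K$. It is continuous wherever the maximizer is unique, which is almost everywhere. For a matrix $C\succeq0$, let $\Sigma=C+\delta^2I$ and
$$\Psi_C(z)=\mathbb E\,u_K\big(\Sigma^{-1}(z+\delta G)\big)\in K.$$
This is a Gaussian smoothing of a $K$-valued function. Its derivatives of order at most four are therefore bounded uniformly in $C$. Below, $B$ denotes constants that depend only on $d$, $K$ and $\delta$.

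Let $\psi(x)=m^{1/4}\tanh(m^{-1/4}x)$, applied coordinatewise. It satisfies $|\psi(x)|\le\min\{|x|,m^{1/4}\}$ and $0\le1-\psi'(x)\le x^2/\sqrt m$. For $c\in\mathbb R^d$, define the test function
$$\phi_{c,C}(y)=\Psi_C\Big(\frac1{\sqrt m}\sum_{j=1}^m\psi(y_{e_j})-c\Big).$$

Suppose that $Y_{e_1},\dots,Y_{e_m}$ are independent, and that $s^2=\mathbb E\,\mathcal E(Y)$ is finite. Let $c$ and $C$ be the mean and covariance of $m^{-1/2}\sum_j\psi(Y_{e_j})$. Then $\operatorname{tr}C\le ds^2$. Put
$$\zeta_j=m^{-1/2}\big(\psi(Y_{e_j})-\mathbb E\psi(Y_{e_j})\big).$$
The chain rule and the bound on $1-\psi'$ give
$$\Big|\mathbb E\,\mathsf D\phi_{c,C}(Y)-\mathbb E\operatorname{div}\Psi_C\Big(\sum_j\zeta_j\Big)\Big|\le Bs^2m^{-1/2}.$$

Following Lindeberg, replace the $\zeta_j$ one at a time by centered Gaussian vectors with the same covariances. By Taylor's theorem, the second expectation changes by at most $B\sum_j\mathbb E\|\zeta_j\|^3$. Since $\|\zeta_j\|\le2\sqrt d\,m^{-1/4}$ and $\sum_j\mathbb E\|\zeta_j\|^2\le ds^2$, this is at most $Bs^2m^{-1/4}$.

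It remains to evaluate the Gaussian expectation. Let $Z\sim\mathcal N(0,\Sigma)$. Differentiating its density gives
$$\begin{aligned}\mathbb E\operatorname{div}\Psi_C(C^{1/2}G)&=\operatorname{div}_z\,\mathbb E\,u_K\big(\Sigma^{-1}(z+Z)\big)\Big|_{z=0}\\&=\mathbb E\big\langle u_K(\Sigma^{-1}Z),\Sigma^{-1}Z\big\rangle=\mathbb Eh_K(\Sigma^{-1/2}G).\end{aligned}$$
Since $\operatorname{tr}\Sigma\le d(s^2+\varepsilon)$, this is at least
$$\frac{\omega}{\sqrt{s^2+\varepsilon}}\ge\omega\Big(\frac32-\frac{s^2+\varepsilon}2\Big).$$
Fix $m$ so large that the two error terms total at most $\omega\varepsilon s^2$. This choice does not depend on the law of $Y$. We obtain
$$\mathbb E\,\mathsf D\phi_{c,C}(Y)+\omega\big(\tfrac12+\varepsilon\big)s^2\ge\omega\big(\tfrac32-\tfrac\varepsilon2\big).\tag{19}$$

**Step 2: one exchangeable law.** Let $\mathcal P$ be the convex set of hierarchically exchangeable laws with $\mathbb E\,\mathcal E<\infty$. Define
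$$J(\phi,P)=\mathbb E_P\,\mathsf D\phi+\omega\big(\tfrac12+\varepsilon\big)\mathbb E_P\,\mathcal E,\qquad\theta=\omega\big(\tfrac32-\varepsilon\big).$$
We show that each $P\in\mathcal P$ admits a test function with $J(\phi,P)>\theta$.

Let $\mathcal G$ be the $\sigma$-field generated by the entries off the spine. We claim that the spine entries are conditionally independent given $\mathcal G$. Fix $j\ge2$. Let $L_i$ be the array on the subtree rooted at the $i$-th child of $e_{j-1}$, and let $O$ collect the entries outside all these subtrees.

The sequence $(L_i)$ is exchangeable given $O$. By de Finetti's theorem, the conditional law of $L_1$ given $(O,L_2,L_3,\dots)$ is the limiting empirical distribution of $L_2,L_3,\dots$. Hence $L_1$ and $O$ are independent given $(L_i)_{i\ge2}$. This remains true if we also condition on a function of $L_1$ and a function of $O$, namely their off-spine entries. Thus $Y_{e_j}$ is independent of $(Y_{e_1},\dots,Y_{e_{j-1}})$ given $\mathcal G$, which proves the claim.

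Apply Step 1 conditionally on $\mathcal G$ and take expectations. This gives (19) with $s^2=\mathbb E_P\mathcal E$ and with $\mathcal G$-measurable parameters $(c,C)$. It remains to make the dependence on the off-spine entries smooth.

The function $\mathsf D\phi_{c,C}(y)$ is uniformly bounded. It is continuous in $(c,C)$, by dominated convergence in the formula
$$\partial_i\Psi_C(z)=\delta^{-1}\mathbb E\big[G_i\,u_K(\Sigma^{-1}(z+\delta G))\big].$$
At an arbitrarily small loss, we may therefore let $(c,C)$ take finitely many values $(c_l,C_l)$ on a partition $(E_l)$ in $\mathcal G$.

Approximate $(\mathbf 1_{E_l})_l$ in $L^1(P)$ by a continuous function of finitely many off-spine entries. Project this function onto the probability simplex and mollify it. The result $\chi$ is simplex-valued, has bounded derivatives, and is still arbitrarily close to $(\mathbf 1_{E_l})_l$.

Now $\phi=\sum_l\chi_l\,\phi_{c_l,C_l}$ is a test function. Since $\chi$ does not depend on the spine, $\mathsf D\phi=\sum_l\chi_l\,\mathsf D\phi_{c_l,C_l}$. For fine enough approximations, $J(\phi,P)>\theta$.

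**Step 3: all laws at once.** For each test function, the set $\mathcal P_\phi=\{P\in\mathcal P:J(\phi,P)\le\theta\}$ is weakly compact. Indeed, $\mathsf D\phi$ is bounded, so $\mathbb E_P\mathcal E$ is bounded on this set. Every entry has the law of a spine entry, which gives tightness in the product topology. The set is closed because exchangeability is preserved by weak limits and $J(\phi,\cdot)$ is lower semicontinuous.

By Step 2, the sets $\mathcal P_\phi$ have empty intersection. So finitely many of them, say for $\phi_1,\dots,\phi_k$, already have empty intersection. The convex set
$$\{(J(\phi_1,P),\dots,J(\phi_k,P)):P\in\mathcal P\}$$
is then disjoint from $(-\infty,\theta]^k$. A separating hyperplane gives a probability vector $(\lambda_l)$ with $\sum_l\lambda_lJ(\phi_l,P)\ge\theta$ for every $P\in\mathcal P$. The test function $\sum_l\lambda_l\phi_l$ satisfies (11). ∎

## Appendix C. Proof of Lemma 7

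The first claim follows from $\sum_s(k-|s|)_+=k^2$. For the second, $\kappa_j(0)=\sum_{b_j<k\le bb_j}1/k$ lies in $[\log b-1,\log b]$, and
$$0\le\kappa_j(0)-\kappa_j(s)\le|s|\sum_{k>b_j}k^{-2}\le|s|/b_j.$$
The bound $b_0^2\|x\|^2$ in (12) follows from Young's convolution inequality, because $\sum_j(b_{j-1}-b_j)^2\le b_0^2$.

For the other bound, let $X=Ax$, extended by zero to $\mathbb Z$. For $k\le b_0\le t\le T-b_0$,
$$\sum_s(k-|s-t|)_+\,x_s=\sum_{l=0}^{k-1}(X_{t+l}-X_{t-1-l}).$$
The right side defines a convolution operator on $\mathbb Z$. At frequency $2\theta$, with $0<\theta<\pi$, its Fourier multiplier has modulus
$$\Big|2\sum_{l=0}^{k-1}\sin((2l+1)\theta)\Big|=\frac{2\sin^2k\theta}{\sin\theta}.$$
Hence the moduli of the multipliers of the $m$ maps $X\mapsto y_j$ sum to at most
$$\frac2{\sin\theta}\sum_{k\ge1}\frac{\sin^2k\theta}{k^2}=\frac{\theta(\pi-\theta)}{\sin\theta}\le\pi.$$
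Their squares sum to at most $\pi^2$, and Parseval's identity finishes the proof. ∎

## Appendix D. Proof of Corollary 8

Proposition 1 holds with $Y_t=W_t-\gamma W_{t-1}$, so only the budget changes.

For the lower bound, use the field of Section 3.1 with the new $N$. Write $\xi_t=(X_t-X_{t-1})+(1-\gamma)X_{t-1}$. Apply the first bound of (12) to the first sequence, and the second bound to the second. This gives
$$\sqrt{\mathbb EQ(\xi)^2}\le\sqrt{T/T'}\,\big(1+(1-\gamma)b_0/\pi\big)=1+o(1).$$
The rest of the argument is unchanged.

For the upper bound, let $A_\gamma$ map $\xi$ to $X$. The transfer function $(1-z)/(1-\gamma z)$ has modulus at most $2/(1+\gamma)$ on the unit circle. Hence
$$\|A_\gamma x\|\le\min\Big\{\frac{2}{1+\gamma}\|Ax\|,\ \frac{\|x\|}{1-\gamma}\Big\}.$$
If $N=\min\{T,\sigma\}$, use the noise of Appendix A.

Otherwise $N=(1-\gamma)^{-1}$. In this case, change $\lambda_i$ to $\sigma^2/(\ell N)$ for $i\le k$. Each of these modes still contributes at most $d\sigma^2N/\ell$ to $\mathbb E\|X\|^2$. Moreover, $\sum_{i=1}^T1/\lambda_i\le T\ell^2/\sigma^2$, so (18) applies to all the modes together.

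In both cases the root mean square exceeds the budget by at most the factor $2/(1+\gamma)=1+o(1)$. Running the construction with $\sigma(1+\gamma)/2$ in place of $\sigma$ completes the proof. ∎

## Appendix E. Proof of Lemma 10

Fix $x$. Write $\langle\cdot\rangle$ for the uniform average over $t\le T'$ and $i$ in the block. Write $\langle\cdot\rangle_P$ for the average in which $t$ is uniform and $i$ has law $P_t$. Let $D_t=\sum_iP_{ti}\log(kP_{ti})$, and let $D$ be its average over $t$.

For uniform $t$, condition on the dyadic interval of length $2^{j+1}$ containing $t$. This determines $|z_{ji}(t)|$ and all $z_{j'i}(t)$ with $j'>j$, and leaves the sign of $z_{ji}(t)$ uniform. Hence $\langle U\rangle=0$. Using $\cosh a\le e^{a^2/2}$ for $j=1,\dots,m$ in turn, we also get $\langle e^{2U-2V}\rangle\le1$.

The Gibbs variational principle now gives
$$\langle2U-2V\rangle_P\le D,\qquad\langle U-2V\rangle_P-D\ge\langle U-2V\rangle=-2\bar V.$$
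Combining these inequalities, we obtain
$$\tfrac12D+\langle V\rangle_P\le2\bar V.\tag{20}$$

Suppose $\max_iP_{ti}\ge3/4$. Fano's inequality then gives
$$D_t\ge\log k-0.563-\tfrac14\log(k-1)\ge\tfrac16\log k.$$
If instead $\max_iP_{ti}<3/4$, then $\sum_iP_{ti}(1-P_{ti})\ge1/4$. In both cases,
$$\sum_iP_{ti}(1-P_{ti})\ge\frac14\Big(1-\frac{6D_t}{\log k}\Big).\tag{21}$$

The quantity $g_{J_j'(t)}$ does not depend on $x_t$. Therefore
$$\frac{\partial P_{ti}}{\partial x_{ti}}=\beta P_{ti}(1-P_{ti})\sum_{j=1}^m\Delta_{J_j(t)}(t)\big(1-4\beta z_{ji}(t)\big).$$
The sum $\sum_j\Delta_{J_j(t)}(t)$ lies in $[0,m]$ and has average $m/2$. Also, $\beta\sum_j|z_{ji}(t)|\le\sqrt{mV_{ti}}$. By (21) and then (20),
$$\frac1{T'\beta}\sum_{t,i}\frac{\partial P_{ti}}{\partial x_{ti}}\ge\frac m8-\frac{3mD}{2\log k}-4\sqrt{m\langle V\rangle_P}\ge\frac m8-\frac{6m\bar V}{\log k}-4\sqrt{2m\bar V}.$$
Finally, $4\sqrt{2m\bar V}\le m/16+128\bar V$, which gives (17). ∎
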